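# The Price of Following the Leader in Online Quantification

Claude

*Autonomous unpublished manuscript*

## Abstract

The NEMSIS algorithm of Kar, Li, Narasimhan, Chawla and Sebastiani optimizes nested concave quantification measures in one pass over the data. It pairs gradient steps on the model with follow-the-leader updates on the dual variables. Its stated error after $T$ samples is $O(T^{-1/2})$, with a constant that does not involve the smoothness of the measure.

We show that the best guarantee for NEMSIS that is independent of smoothness is $\widetilde\Theta(T^{-1/6})$. More generally, for monotone $\kappa$-smooth measures and final step size $\eta\ge1/T$, its worst-case error is
$$\widetilde\Theta\Big(\frac1{T\eta}+\eta+\min\Big\{\frac\kappa T,\ \eta^{1/3}\Big\}\Big).$$
The lower bound needs only four data points on a line and the hinge reward. On the same instance, replacing gradient ascent by any strongly adaptive learner raises the error to $\Omega(1/\sqrt{\log T})$. The upper bound rests on a new regret bound for unregularized follow-the-leader under slow adaptive drift.

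## 1 Introduction

A *quantifier* estimates the share of each class in an unlabeled population [5]. False positives and false negatives cancel in such an estimate, so the measures used to judge quantifiers are not averages over data points. Ordinary stochastic gradient methods therefore do not apply.

Kar et al. [8] addressed this with NEMSIS. The algorithm keeps running averages of the rewards earned on the two classes, linearizes the measure at these averages, and takes a gradient step on the linearization. Its distinctive feature is the dual update, which is follow-the-leader (FTL). This update has a closed form and no parameters, and [8] argues that its logarithmic regret makes it preferable to the dual gradient steps of the earlier SPADE method [12].

For a $\kappa$-smooth measure, the dual regret adds a term $\kappa\log T/T$ to the analysis. This term is dropped as being of lower order, and the constant in [8, Theorem 3] does not contain $\kappa$. Whether it can be dropped matters for two reasons. The smoothness bound that [8] gives for its main measure grows with the size of the data set. Also, absolute error, a standard quantification measure [5, 14], is not smooth at all.

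We show that the dropped term is a real error of the returned model, and that it saturates at the cube root of the step size. For the prescribed steps $\eta_t=\eta_0/\sqrt t$, the worst case over monotone measures is as follows.

| Smoothness | Error of NEMSIS |
|---|---|
| $\kappa\le T^{1/2}$ | $\widetilde\Theta(T^{-1/2})$ |
| $T^{1/2}\le\kappa\le T^{5/6}$ | $\widetilde\Theta(\kappa/T)$ |
| $\kappa\ge T^{5/6}$, or no smoothness | $\widetilde\Theta(T^{-1/6})$ |

Thus the rate of [8] is correct for each fixed smooth monotone measure as $T\to\infty$, but its stated constant is not. On the other hand, smoothness is not needed for convergence. Among the step size schedules we consider, tuning improves the last row to $\widetilde\Theta(T^{-1/4})$ and no further.

## 2 Related Work

**Follow-the-leader for performance measures.** Sanyal et al. [13] extend the dual update of NEMSIS to deep networks. Narasimhan et al. [11] place NEMSIS in a family of game-based methods. Kotłowski et al. [9, 10] linearize a concave measure at the running confusion matrix and obtain a term $O(\kappa\log T/T)$. The analyses of this update in [8, 9, 10, 13] all use smoothness. We know of no earlier lower bound for NEMSIS beyond the statistical rate, and of no guarantee for it without smoothness.

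**Compositional optimization.** Wang et al. [15] track an inner expectation by a moving average. Zhang and Lan [16] give optimal methods and oracle lower bounds for nested convex problems. Our lower bound concerns a problem that other methods solve at rate $T^{-1/2}$, so its cause is different. Cutkosky [2] shows that taking subgradients at the running average of the iterates needs no smoothness. In NEMSIS the averaged quantities are noisy rewards, and this noise drives our example.

**Changing environments.** The expression $V^{1/3}T^{2/3}$ in Theorem 4, and the use of windows on which the distribution is nearly fixed, are familiar from Besbes et al. [1]. They bound the dynamic regret of restarted algorithms, whereas we bound the ordinary regret of unmodified FTL. Regret on intervals is studied in [3, 6, 7]. The ellipsoids in Appendix C adapt the outlier removal idea of Dunagan and Vempala [4].

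## 3 Problem Setting

We use the setting of [8]. The points $z_t=(x_t,y_t)$, $t=1,\dots,T$, are i.i.d., with $T\ge2$, $y_t\in\{-1,+1\}$ and $p=\Pr[y=1]$. We write $\mathcal F_t$ for the history up to round $t$. A concave reward function $r$ defines
$$r^+(w;z)=\tfrac1p\,r(w^\top x,y)\,\mathbf 1[y=1],\qquad r^-(w;z)=\tfrac1{1-p}\,r(w^\top x,y)\,\mathbf 1[y=-1].$$
Put $\mathbf s=(r^+,r^-)$ and $R(w)=(P(w),N(w))=\mathbb E\,\mathbf s(w;z)$. These are the surrogate true positive and true negative rates. The hinge reward is $\min\{1,y\hat y\}$. (It is printed with a maximum in [8], but concavity requires the minimum.)

### 3.1 Performance Measures

A nested concave measure has the form $\mathcal P(w)=\Psi(\zeta_1(R(w)),\zeta_2(R(w)))$. The error of a model is $\operatorname{err}(w)=\max_{v\in\mathcal W}\mathcal P(v)-\mathcal P(w)$.

**Definition 1.** For $\kappa\in[1,\infty]$, a problem is *$\kappa$-admissible* if:

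- $\mathcal W$ is compact and convex, contains $0$, and has diameter at most $4$;
- $\mathbf s(\cdot;z)$ is $4$-Lipschitz and has norm at most $8$ on $\mathcal W$;
- $\Psi,\zeta_1,\zeta_2:\mathbb R^2\to\mathbb R$ are concave, nondecreasing, $1$-Lipschitz and $\kappa$-smooth, and vanish at the origin.

The value $\kappa=\infty$ imposes no smoothness. The numerical bounds only fix the scale. Monotonicity of the inner functions is also used in the proof in [8, Appendix B].

**A hybrid measure.** Let $H_\kappa(a)=\kappa a^2/2$ for $|a|\le1/\kappa$ and $H_\kappa(a)=|a|-1/(2\kappa)$ otherwise, with $H_\infty(a)=|a|$. Define
$$\mathrm{Min}_\kappa(P,N)=\tfrac12(P+N)-\tfrac12H_\kappa(P-N).$$
When $p=1/2$, the predicted prevalence satisfies $\hat p-p=(P-N)/2$. Hence $\mathrm{Min}_\infty=\min\{P,N\}$ is balanced accuracy minus absolute quantification error, an analogue of the BAKLD measure of [8]. In general,
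$$\min\{P,N\}\le\mathrm{Min}_\kappa(P,N)\le\min\{P,N\}+\frac1{4\kappa}.\tag{1}$$
We write this measure in nested form with $\zeta_1=\zeta_2=\mathrm{Min}_\kappa$ and $\Psi(a,b)=(a+b)/2$. These functions satisfy Definition 1.

### 3.2 The NEMSIS Updates

Let $f^*$ denote the concave conjugate of $f$ and $\partial f$ its set of supergradients. Starting from $w_1=0$ and $\mathbf r_0=\mathbf q_0=0$, round $t$ proceeds as follows.

1. Choose $\alpha_t\in\partial\zeta_1(\mathbf r_{t-1})$, $\beta_t\in\partial\zeta_2(\mathbf r_{t-1})$ and $\gamma_t\in\partial\Psi(\mathbf q_{t-1})$.
2. Receive $z_t$ and form
$$\mathbf p_t(w)=\big(\alpha_t^\top\mathbf s(w;z_t)-\zeta_1^*(\alpha_t),\ \beta_t^\top\mathbf s(w;z_t)-\zeta_2^*(\beta_t)\big),\qquad h_t(w)=\gamma_t^\top\mathbf p_t(w)-\Psi^*(\gamma_t).$$
3. Set $w_{t+1}=\Pi_{\mathcal W}(w_t+\eta_t\nabla h_t(w_t))$.
4. Set $\mathbf r_t=\frac1t\sum_{i\le t}\mathbf s(w_i;z_i)$ and $\mathbf q_t=\frac1t\sum_{i\le t}\mathbf p_i(w_i)$.

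The output is $\bar w_T=\frac1T\sum_{t\le T}w_t$. This is [8, Algorithm 1], except that the dual variables there start at zero, where the conjugates may be infinite. The first round does not affect our lower bounds. All our results allow any choice of supergradients.

We call the step sizes *regular* if $\eta_t\in(0,1]$ is nonincreasing and $t\eta_t$ is nondecreasing. They may depend on $T$. This covers $\eta_0t^{-\theta}$ for all $\eta_0\in(0,1]$ and $\theta\in[0,1]$. With $V=\sum_{t\le T}\eta_t$, regular steps satisfy
$$T\eta_T\le V\le(1+\log T)\,T\eta_T,\qquad \frac1{\sqrt T}\le\frac1{T\eta_T}+\frac VT.\tag{2}$$
The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log T$.

## 4 Convergence Rates for NEMSIS

### 4.1 Lower Bounds

Our *hard instance* has $\mathcal W=[-2,2]$, the hinge reward, the measure $\mathrm{Min}_\kappa$, and the following distribution.

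| $(x,y)$ | $(\frac14,+1)$ | $(-2,-1)$ | $(-1,-1)$ | $(2,-1)$ |
|---|---|---|---|---|
| Probability | $1/2$ | $1/4$ | $1/8$ | $1/8$ |

It is $\kappa$-admissible, and the distribution does not depend on $T$ or on the step sizes.

**Theorem 2.** *On the hard instance, NEMSIS with regular step sizes satisfies*
$$\mathbb E\operatorname{err}(\bar w_T)\ \ge\ \frac cT\sum_{t=1}^T\min\Big\{\frac\kappa t,\ \eta_t^{1/3}\Big\}-C\Big(\frac1\kappa+\frac1{T\eta_T}+\frac VT\Big).$$
*If $\kappa=\infty$ and $\eta_t=\eta_0/\sqrt t$ for a fixed $\eta_0>0$, then $\liminf_{T\to\infty}T^{1/6}\operatorname{err}(\bar w_T)>0$ almost surely.*

The proof is in Appendices A and B. The idea for $\kappa=\infty$ is as follows. The optimal model is $w=1$. If the iterates stay well within $B^{-1/2}$ of it for $B$ rounds, the accumulated difference between the two class rewards behaves like a random walk. With constant probability this walk keeps its sign for a constant fraction of those rounds. FTL then puts all weight on one class, which moves the model by about $\eta B$.

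At $B\approx\eta^{-2/3}$ these two statements conflict, so the iterates must oscillate with amplitude at least of order $\eta^{1/3}$. The hinge has a kink at the optimum, which makes the oscillation asymmetric. Averaging therefore does not remove it.

*Relation to Kar et al.:* Take $\kappa=T$ and $\eta_t=\eta_0/\sqrt t$. The measure is smooth and monotone, all Lipschitz constants and reward bounds are fixed, and the expected error is $\Omega(T^{-1/6})$. So [8, Theorem 3] cannot hold with its stated constant. The comparison with SPADE also reverses, since SPADE has error $O(T^{-1/2})$ for $\min\{P,N\}$ [12].

One might try to repair the method with a better primal learner. Define the regret on an interval $I$ as $\max_{v\in\mathcal W}\sum_{t\in I}(h_t(v)-h_t(w_t))$. The next result shows that a learner which reacts quickly forces a large error.

**Theorem 3.** *Consider the hard instance with $\kappa=\infty$. Replace step 3 by any online learner whose regret on every interval $I\subseteq[1,T]$ is always at most $\varrho(|I|)$, where $\varrho\ge0$ is nondecreasing. There is an absolute constant $B_0$ such that, for every integer $B\in[B_0,T/3]$ with $\varrho(B)\le B/20$,*
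$$\mathbb E\operatorname{err}(\bar w_T)\ge\frac c{\sqrt B}-C\Big(\frac{\varrho(T)}T+\frac1{\sqrt T}\Big).$$

Every learner with regret $O(\sqrt T)$ on all intervals thus has error $\Omega(T^{-1/4})$. Every learner with the strongly adaptive guarantee $\varrho(n)=O(\sqrt{n\log T})$, which is attainable [7], has error $\Omega(1/\sqrt{\log T})$. The proof is in Appendix B.

### 4.2 A Matching Upper Bound

Without smoothness, FTL can have linear regret against an adversary. In NEMSIS, however, its losses are random and their distribution moves slowly. This is enough, whatever the shape of the decision set.

**Theorem 4.** *Fix $m$ and let $A$ be a subset of the unit ball of $\mathbb R^m$. Let $\ell_t$ be an $\mathcal F_{t-1}$-measurable map from data points to that ball. Suppose that $\sup_z\|\ell_{t+1}(z)-\ell_t(z)\|\le\eta_t$ for deterministic $\eta_t\in(0,1]$ with sum $V$. Let $\delta_t$ be any $\mathcal F_t$-measurable vectors, and put $L_t=\sum_{i\le t}(\ell_i(z_i)+\delta_i)$. If $a_{t+1}$ is an $\mathcal F_t$-measurable minimizer of $\langle a,L_t\rangle$ over $A$, then*
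$$\mathbb E\Big[\sum_{t=1}^T\langle a_t,L_t-L_{t-1}\rangle-\langle a_{T+1},L_T\rangle\Big]=\widetilde O\Big(\sqrt T+V^{1/3}T^{2/3}+\sum_{t=1}^T\mathbb E\|\delta_t\|\Big).$$
*The hidden factor depends only on $m$ and $T$.*

The proof is in Appendix C. The perturbations $\delta_t$ let us handle nesting. The losses of the outer dual player need not move slowly, because the inner dual variables can jump. We therefore merge the three dual players into one, and treat the increments of the inner regrets as perturbations. Appendix D gives the details.

**Theorem 5.** *On every $\kappa$-admissible problem, NEMSIS with regular step sizes satisfies*
$$\mathbb E\operatorname{err}(\bar w_T)\le C\Big(\frac1{T\eta_T}+\frac VT\Big)+\min\Big\{\frac{C\kappa\log T}T,\ \widetilde O\Big(\frac1{\sqrt T}+\Big(\frac VT\Big)^{1/3}\Big)\Big\}.$$

The first entry of the minimum is what the argument of [8] gives. The second is new. Together with Theorem 2, they determine the worst case (Appendix E).

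**Corollary 6.** *Let $\mathcal E$ be the supremum of $\mathbb E\operatorname{err}(\bar w_T)$ over $\kappa$-admissible problems. Uniformly in $\kappa$ and in the regular step sizes,*
$$\mathcal E=\widetilde\Theta\Big(\min\Big\{1,\ \frac1{T\eta_T}+\eta_T+\min\Big\{\frac\kappa T,\ \eta_T^{1/3}\Big\}\Big\}\Big).$$
*If $\eta_t=\eta_0/\sqrt t$ and $\sqrt T\le\kappa\le T^{5/6-\epsilon}$, with $\eta_0\in(0,1]$ and $\epsilon>0$ fixed, then $\mathcal E=\Theta(\kappa\log T/T)$ as $T\to\infty$.*

The last statement shows that even the logarithm in the dropped term is necessary. For $\kappa=\infty$, the best regular schedule has $\eta_T\approx T^{-3/4}$ and error $\widetilde\Theta(T^{-1/4})$. A faster rate is available by regularizing the dual player. For example, by (1) and Theorem 5, running NEMSIS on $\mathrm{Min}_{\sqrt T}$ with $\eta_t=1/\sqrt t$ optimizes $\min\{P,N\}$ to error $O(\log T/\sqrt T)$.

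## 5 Conclusion

We determined the worst-case error of NEMSIS, up to logarithmic factors, as a function of the sample size, the step sizes and the smoothness. Its parameter-free dual update costs nothing beyond logarithms while $\kappa\le\sqrt T$. Past that point it converts sampling noise into a bias of the averaged model.

Our results concern monotone measures of surrogate rewards. They do not cover non-monotone measures such as the Kullback–Leibler divergence, or the variant of NEMSIS that feeds 0–1 counts to the dual update. We have not optimized the logarithmic factors in Theorem 4.

## A Properties of the Hard Instance

Direct computation gives $P(w)=w/4$ and
$$N(w)=\begin{cases}3w/4,&w\le1/2,\\ 1/2-w/4,&1/2\le w\le1,\\ 3/4-w/2,&w\ge1.\end{cases}$$
Write $u=w-1$ and $u_t=w_t-1$. Checking each piece shows that
$$\tfrac58u+\tfrac18|u|\ \le\ P(w)-N(w)\ \le\ 2\big(N(\tfrac12)-N(w)\big).\tag{3}$$

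The function $e=r^+-r^-$ is $4$-Lipschitz in $w$ and bounded by $8$. Put $X_t=\sum_{i\le t}e(w_i;z_i)$. We ignore additive constants in $h_t$. Then $h_t$ is a convex combination of $r^+(\cdot;z_t)$ and $r^-(\cdot;z_t)$, and
$$h_{t+1}=r^-(\cdot;z_{t+1})\ \text{ if }X_t>t/\kappa,\qquad h_{t+1}=r^+(\cdot;z_{t+1})\ \text{ if }X_t<-t/\kappa.\tag{4}$$

Projected gradient ascent satisfies the usual inequality [17]: for all $v\in\mathcal W$,
$$\eta_t\big(h_t(v)-h_t(w_t)\big)\le\tfrac12(w_t-v)^2-\tfrac12(w_{t+1}-v)^2+8\eta_t^2.\tag{5}$$
Dividing by $\eta_t$ and summing shows that its regret on any interval is at most $8/\eta_T+8V$.

The first lemma shows that the iterates cannot settle near $w=1$.

**Lemma 7.** *There are absolute constants $B_0\ge10^4$ and $c_0>0$ with the following property. Let $B\ge B_0$ and $J=\{b+1,\dots,b+3B\}$, where $(b+3B)/\kappa\le\sqrt B$. Assume one of the following.*

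*(a) The learner is gradient ascent, with $\eta\le\eta_t\le2\eta$ on $J$, $\eta B^{3/2}\ge B_0$ and $\eta\sqrt B\le1/64$.*

*(b) The learner has regret at most $B/20$ on every interval of length $B$.*

*Then $\Pr\big[\sum_{t\in J}|u_t|>\sqrt B\mid\mathcal F_b\big]\ge c_0$.*

*Proof.* Condition on $\mathcal F_b$ and choose $\sigma\in\{-1,1\}$ with $\sigma X_b\ge0$. The variables $e(1;z_t)$ are i.i.d. with mean $0$ and variance $29/8$. Let $E_1$ be the event that
$$\sigma\sum_{i=b+1}^te(1;z_i)>5\sqrt B\qquad\text{for all }t\in[b+B,b+3B].$$
By the central limit theorem, this quantity exceeds $10\sqrt B$ at $t=b+B$ with probability at least $4c_0$, for suitable $c_0$ and $B_0$. By Kolmogorov's inequality, the next $2B$ terms ever move it by $5\sqrt B$ with probability at most $0.29$. Hence $\Pr[E_1]\ge2c_0$.

Let $r^\circ=r^-$ if $\sigma=1$, and $r^\circ=r^+$ otherwise. For $0<\epsilon\le1/2$,
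$$r^\circ(1-\sigma\epsilon;z)-r^\circ(1;z)=\epsilon\chi(z).$$
On the four data points, $\chi$ takes the values $(0,0,-2,4)$ if $\sigma=1$ and $(\frac12,0,0,0)$ if $\sigma=-1$. In both cases $\mathbb E\chi=1/4$.

Put $\lambda_t=\eta_t/\eta$ in case (a) and $\lambda_t=1$ in case (b). Let $E_2$ be the event that
$$\sum_{t=k}^{b+3B}\lambda_t\chi(z_t)\ge B/5\qquad\text{for all }k\in[b+B+1,b+2B+1].$$
Each sum has mean at least $B/4$. Kolmogorov's inequality, applied backwards in time, gives $\Pr[E_2]\ge1-C/B$. So $\Pr[E_1\cap E_2]\ge c_0$ if $B_0$ is large enough.

Suppose that $E_1\cap E_2$ holds and that $\sum_{t\in J}|u_t|\le\sqrt B$. We derive a contradiction. Since $e$ is $4$-Lipschitz, $\sigma X_t>\sqrt B\ge t/\kappa$ for all $t\in[b+B,b+3B]$. By (4), $h_t=r^\circ(\cdot;z_t)$ on the last two thirds of $J$.

**Case (b).** On the last third of $J$, the regret against $v=1-\sigma/2$ is at least $B/10-4\sqrt B>B/20$. This contradicts the assumption.

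**Case (a).** Some $k$ in the middle third has $|u_k|\le B^{-1/2}$. Take $\epsilon=50/\sqrt B$ and $v=1-\sigma\epsilon$. Using $E_2$ and the Lipschitz bound,
$$\sum_{t=k}^{b+3B}\eta_t\big(h_t(v)-h_t(w_t)\big)\ge\frac{\epsilon\eta B}5-8\eta\sqrt B=2\eta\sqrt B.$$
By (5), the same sum is at most $51^2/(2B)+64B\eta^2$. Under (a), the first term is less than $\eta\sqrt B$ and the second is at most $\eta\sqrt B$. This is again a contradiction. ∎

The second lemma shows that the oscillation survives averaging.

**Lemma 8.** *Suppose that the regret on every interval is at most $\varrho\ge0$. There are martingales $M,M'$, starting at zero and with increments bounded by an absolute constant, such that*
$$\operatorname{err}(\bar w_T)\ge\frac1{20T}\sum_{t=1}^T|u_t|-C\Big(\frac1\kappa+\frac{1+\varrho+M^*}T\Big),\qquad M^*=\max_{t\le T}\big(|M_t|+|M_t'|\big).$$

*Proof.* Let $M_t=X_t-\sum_{i\le t}(P-N)(w_i)$. The left inequality in (3) gives
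$$-\sum_tu_t\ge\frac15\sum_t|u_t|-\frac85(X_T-M_T).\tag{6}$$
To bound $X_T$, put
$$Y_t=e(w_t;z_t)-2\big(r^-(\tfrac12;z_t)-r^-(w_t;z_t)\big).$$
The right inequality in (3) says that $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le0$. Let $M'_t=\sum_{i\le t}(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}])$.

Let $k$ be the last index in $\{0,\dots,T\}$ with $X_k\le T/\kappa$. If $k<T$, then $X_{k+1}\le T/\kappa+8$, and (4) gives $h_t=r^-(\cdot;z_t)$ for $k+2\le t\le T$. The regret bound against $v=1/2$ on this interval yields
$$X_T-X_{k+1}\le2\varrho+\sum_{t=k+2}^TY_t\le2\varrho+2M^*.$$
In all cases, therefore, $X_T\le T/\kappa+8+2\varrho+2M^*$.

Finally, $\mathcal P(1)=1/4$, so (1) gives
$$\operatorname{err}(\bar w_T)\ge\frac14-P(\bar w_T)-\frac1{4\kappa}=-\frac1{4T}\sum_tu_t-\frac1{4\kappa}.$$
Substituting (6) and the bound on $X_T$ proves the lemma. ∎

By Doob's inequality, $\mathbb EM^*\le C\sqrt T$.

## B Proofs of Theorems 2 and 3

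**Proof of Theorem 2.** Put $\omega_t=\min\{\kappa/t,\eta_t^{1/3}\}$. This sequence is nonincreasing and at most $1$. For an epoch $(n,2n]\subseteq[1,T]$, set $\eta=\eta_{2n}$ and $B=\lceil B_0/\omega_{2n}^2\rceil$. Regularity gives $\eta\le\eta_t\le2\eta$ on the epoch. Also $\sqrt B\ge2n/\kappa$ and $\eta B^{3/2}\ge B_0$.

If $3B\le n$ and $\eta\sqrt B\le1/64$, then Lemma 7(a) applies to at least $n/(6B)$ disjoint blocks of the epoch. If either condition fails, then $\omega_{2n}\le C(n^{-1/2}+\eta)$. In both cases,
$$\sum_{t=n+1}^{2n}\mathbb E|u_t|\ge c\,n\omega_{2n}-C(\sqrt n+n\eta_{2n}).$$
Sum over the powers of two with $2n\le T$. Monotonicity gives $\sum_n2n\omega_{2n}\ge\sum_{t=2}^T\omega_t$ and $\sum_nn\eta_{2n}\le V$. Hence
$$\sum_{t\le T}\mathbb E|u_t|\ge c\sum_{t\le T}\omega_t-C(\sqrt T+V).$$
The first claim follows from (2) and Lemma 8 with $\varrho=8/\eta_T+8V$.

For the second claim, use the single epoch with $n=\lfloor T/2\rfloor$. For large $T$, Lemma 7(a) applies to $\Theta(T^{2/3})$ disjoint blocks with $B=\Theta(T^{1/3})$. By Azuma's inequality, with probability $1-e^{-\Omega(T^{1/3})}$, at least a $c_0/2$ fraction of these blocks have $\sum|u_t|>\sqrt B$, and also $M^*\le T^{2/3}$. Lemma 8 then gives $\operatorname{err}(\bar w_T)=\Omega(T^{-1/6})$. The Borel–Cantelli lemma completes the proof. ∎

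**Proof of Theorem 3.** Lemma 7(b) applies to at least $T/(6B)$ disjoint blocks, so $\sum_t\mathbb E|u_t|\ge c_0T/(6\sqrt B)$. Now apply Lemma 8 with $\varrho=\varrho(T)$. ∎

## C Proof of Theorem 4

In this appendix $G$ is an independent standard Gaussian vector in $\mathbb R^m$. The symbol $\Lambda$ denotes a quantity of the form $C_m(\log T)^{C_m}$, which may change from line to line.

We will bound the regret by a sum of Jensen gaps of a convex function. The following lemma dominates such a gap by a function that becomes small and flat when averaged along a random walk. It assumes nothing about the covariance of the walk.

**Lemma 9.** *Let $f:\mathbb R^m\to\mathbb R$ be convex and $1$-Lipschitz, and let $Z$ be a random vector with $\|Z\|\le1$. Let $U_n$ be a sum of $n$ independent copies of $Z+G/T$. There is a function $g$ with*
$$g(x)\ge\mathbb Ef\big(x+2(Z-\mathbb EZ)\big)-f(x)$$
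*such that, for $0\le n\le T$, the function $g_n(x)=\mathbb Eg(x+U_n)$ satisfies*
$$\sup_xg_n(x)\le\frac\Lambda{\sqrt{n+1}},\qquad \operatorname{Lip}(g_n)\le\frac\Lambda{n+1}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$ and put $D=(Z-Z')/2$. Then $D$ is symmetric and $\|D\|\le1$. Set $\tau=\max\{16,(m+2)\log T\}$.

**Step 1: an ellipsoid for each scale.** For every $\lambda\ge1$ we construct $S\succ0$ such that the ellipsoid $K=\{v:v^\top S^{-1}v\le1\}$ satisfies
$$S=\lambda\big(\mathbb E[DD^\top\mathbf 1_{D\in K}]+T^{-2}I\big),\qquad \Pr[D\notin K]\le\frac{m\log(1+T^2)}\lambda.\tag{7}$$
Start with $K_0=\mathbb R^m$ and iterate
$$S_i=\lambda\big(\mathbb E[DD^\top\mathbf 1_{D\in K_i}]+T^{-2}I\big),\qquad K_{i+1}=\{v:v^\top S_i^{-1}v\le1\}.$$
By induction, both sequences decrease. Their limits satisfy the equation in (7). Concavity of $\log\det$ gives
$$\log\det S_i-\log\det S_{i+1}\ge\operatorname{tr}\big(S_i^{-1}(S_i-S_{i+1})\big)\ge\lambda\Pr[D\in K_i\setminus K_{i+1}].$$
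Sum over $i$ and use $\lambda T^{-2}I\preceq S_i\preceq\lambda(1+T^{-2})I$. This gives the inequality in (7).

**Step 2: a derivative bound.** Let $\varphi_n$ be the density of $U_n+\sqrt\tau S^{1/2}G$. We claim that, for each column $b$ of $S^{1/2}$ and each $n\le T$,
$$\|\partial_b\varphi_n\|_1\le\Lambda\sqrt{\lambda/(n+1)}.\tag{8}$$
After the change of variables $S^{-1/2}$, the left side becomes the $L^1$ norm of a coordinate derivative of the transformed density. That density is a mixture of translates of $\mathcal N(0,\tau I)$, so the norm is at most $1$. This proves (8) when $k:=n/\lambda\le\tau$. Assume from now on that $\tau<k\le T$.

Represent the $i$-th copy of $Z$ as $(Z_i+Z_i')/2+\varepsilon_iD_i$, with an independent uniform sign $\varepsilon_i$. Condition on all $Z_i,Z'_i$, and on the signs for which $D_i\notin K$. By convexity of the norm, it is enough to bound the average norm of the derivative of the conditional density. Up to translation, the transformed vector is
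$$Y=\sum_{i:D_i\in K}\varepsilon_iS^{-1/2}D_i+\frac{\sqrt n}T\,S^{-1/2}G'+\sqrt\tau\,G,$$
where $G'$ is another independent standard Gaussian.

Let $\Gamma$ be the conditional covariance of the first two terms together. By (7), $\mathbb E\Gamma=kI$. Since $\|S^{-1/2}D_i\|\le1$ when $D_i\in K$, we also have $\mathbb E\|\Gamma-kI\|_F^2\le mk$. Hence $kI/2\preceq\Gamma\preceq2kI$ except with probability $4m/k$. On the exceptional event we use the bound $1$.

Otherwise, let $\psi$ be the conditional density of $Y$. Since $|\cos a|\le e^{-a^2/2}$ for $|a|\le1$, its characteristic function has modulus at most $e^{-k\|\omega\|^2/4}$ for $\|\omega\|\le1$. The modulus is at most $e^{-\tau\|\omega\|^2/2}$ everywhere. Plancherel's theorem gives
$$\|\partial_j\psi\|_2^2\le C_m\big(k^{-1-m/2}+e^{-\tau/2}\big)\le2C_mk^{-1-m/2}.$$

Let $Q$ be the centered cube of half-side $\sqrt{6k\log(2mT)}$. By Cauchy–Schwarz, $\int_Q|\partial_j\psi|\le\Lambda k^{-1/2}$. Each coordinate of $Y$ is sub-Gaussian with variance proxy at most $3k$, so $\Pr[Y\notin Q]\le1/T$. Differentiating the last Gaussian factor gives
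$$\int_{Q^c}|\partial_j\psi|\le\tau^{-1/2}\,\mathbb E\big[|G_j|\mathbf 1_{Y\notin Q}\big]\le T^{-1/2}\le k^{-1/2}.$$
This proves (8).

**Step 3: the function $g$.** Let $S^{(j)},K^{(j)}$ be given by Step 1 with $\lambda=2^j$, for $0\le j\le\lceil\log_2T\rceil$. Define
$$F_j(x)=\mathbb Ef\big(x+\sqrt{2\tau}\,(S^{(j)})^{1/2}G\big),\qquad g^{(j)}=2\tau\sum_b\partial_b^2F_j,$$
where $b$ runs over the columns of $(S^{(j)})^{1/2}$. The map $\theta\mapsto\mathbb Ef(x+\theta\sqrt{2\tau}(S^{(j)})^{1/2}G)$ is convex. By the heat equation, its derivative at $\theta=1$ is $g^{(j)}(x)$. Hence $g^{(j)}\ge F_j-f$.

If $v\in K^{(j)}$, then $vv^\top\preceq S^{(j)}$. Since $\sqrt{2\tau}\,\mathbb E|G_1|\ge4$, Jensen's inequality gives
$$F_j(x)\ge\mathbb Ef(x+\sqrt{2\tau}\,G_1v)\ge\tfrac12\big(f(x+4v)+f(x-4v)\big).$$

Let $\pi_j$ be the probability that $j$ is the first index with $D\in K^{(j)}$. Let $\pi_\infty$ be the probability that there is no such index. By (7), $\pi_j\le\Lambda2^{-j}$ and $\pi_\infty\le\Lambda/T$. Put
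$$g=\sum_j\pi_jg^{(j)}+4\pi_\infty.$$
Symmetry of $D$, followed by Jensen's inequality in $Z'$, gives
$$g(x)\ge\mathbb Ef(x+4D)-f(x)\ge\mathbb Ef\big(x+2(Z-\mathbb EZ)\big)-f(x).$$

It remains to bound $g_n$. The vector $U_n+\sqrt{2\tau}(S^{(j)})^{1/2}G$ is distributed as the sum of two independent vectors with density $\varphi_{\lfloor n/2\rfloor}$, plus one more independent step if $n$ is odd. Place one derivative $\partial_b$ on each of the two densities. By (8), the function $x\mapsto\mathbb Eg^{(j)}(x+U_n)$ has Lipschitz constant at most $\Lambda2^j/(n+1)$.

Alternatively, place one derivative on $f$, where $|\partial_bf|\le\|b\|\le\sqrt{2^{j+1}}$, and the other on a density. This bounds the same function by $\Lambda2^j/\sqrt{n+1}$. Multiplying by $\pi_j$ and summing over $j$ proves both claims. ∎

We now prove the theorem. Write $\ell_t(z_t)=\mu_t+\xi_t$, where $\mu_t$ is the conditional mean given $\mathcal F_{t-1}$. In round $t$ the regret increases by $\langle a_t-a_{t+1},L_t\rangle$. Optimality of $a_{t+1}$ for $L_t$ and of $a_t$ for $L_{t-1}$ gives
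$$0\le\langle a_t-a_{t+1},L_t\rangle\le\langle a_t-a_{t+1},\mu_t+\xi_t+\delta_t\rangle.\tag{9}$$
Summation by parts gives $\sum_t\langle a_t-a_{t+1},\mu_t\rangle\le2+V$. Also $\mathbb E\langle a_t,\xi_t\rangle=0$.

The function $f(x)=\sup_{a\in A}\langle-a,x\rangle$ is convex and $1$-Lipschitz, and $-a_{t+1}$ is a subgradient of it at $L_t$. So $\langle-a_{t+1},\xi_t\rangle\le f(L_t+\xi_t)-f(L_t)$. Remove $\delta_t$ from both arguments, and apply Jensen's inequality to the subtracted term. The expected regret is then at most
$$2+V+4\sum_t\mathbb E\|\delta_t\|+\sum_t\Delta_t,\qquad \Delta_t=\mathbb E\big[f(L_{t-1}+\mu_t+2\xi_t)-f(L_{t-1}+\mu_t)\big].\tag{10}$$

Fix an integer $B\ge1$ and a round $t$. Put $n=\min\{B,t-1\}$, $k=t-n$ and $v_t=\sum_{i=k}^{t-1}\eta_i$. Condition on $\mathcal F_{k-1}$. The vectors $Z_i=\ell_k(z_i)$, $k\le i\le t$, are then i.i.d. with some mean $\mu$, and $\|\ell_i(z_i)-Z_i\|\le v_t$.

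Apply Lemma 9 to their distribution and to the function $f(\cdot+\mu)$. We have $\|\mu_t-\mu\|\le v_t$ and $\|\xi_t-(Z_t-\mu)\|\le2v_t$. So the conditional version of $\Delta_t$ is at most $\mathbb Eg_0(L_{t-1})+6v_t$.

Now replace the increments of $L$ by $Z_i+G_i/T$, with independent standard Gaussians $G_i$, one at a time and starting from the last. For $k\le i<t$, the Lipschitz bound of Lemma 9 gives
$$\mathbb Eg_{t-1-i}(L_i)\le\mathbb Eg_{t-i}(L_{i-1})+\frac\Lambda{t-i}\Big(v_t+\mathbb E\|\delta_i\|+\frac{\sqrt m}T\Big).$$
The chain ends at $g_n(L_{k-1})\le\Lambda/\sqrt{n+1}$. Removing the conditioning,
$$\Delta_t\le\Lambda\Big(\frac1{\sqrt{n+1}}+v_t+\frac1T+\sum_{i<t}\frac{\mathbb E\|\delta_i\|}{t-i}\Big).$$
Since $\sum_tv_t\le BV$,
$$\sum_t\Delta_t\le\Lambda\Big(\sqrt T+\frac T{\sqrt B}+BV+\sum_t\mathbb E\|\delta_t\|\Big).$$
Take $B=\lceil(T/V)^{2/3}\rceil$ and substitute in (10), using $V\le T$. ∎

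## D Proof of Theorem 5

Let $\zeta$ be any of $\zeta_1,\zeta_2,\Psi$. Then $\alpha^\top v-\zeta^*(\alpha)\ge\zeta(v)$, with equality when $\alpha\in\partial\zeta(v)$. In that case $|\zeta^*(\alpha)|\le2\|v\|$. It follows that all $\mathbf r_t$ and $\mathbf q_t$ lie in a ball of absolute radius. Let $A_\zeta$ be the set of vectors $(\alpha,-\zeta^*(\alpha))$, where $\alpha$ is a supergradient of $\zeta$ at a point of that ball. These sets are bounded by an absolute constant.

Define the total dual regret
$$\mathcal R=\sum_th_t(w_t)-T\,\Psi\big(\zeta_1(\mathbf r_T),\zeta_2(\mathbf r_T)\big).$$

**Reduction to the dual regret.** This part follows [8]. Let $w^*$ be optimal. All dual weights are nonnegative, so $h_t$ is concave and $\mathbb E[h_t(w^*)\mid\mathcal F_{t-1}]\ge\mathcal P(w^*)$. The regret bound for gradient ascent [17] gives
$$\mathbb E\sum_th_t(w_t)\ge T\mathcal P(w^*)-C(1/\eta_T+V).$$
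The difference $\mathbf r_T-\frac1T\sum_tR(w_t)$ is an average of bounded martingale differences, so its expected norm is at most $C/\sqrt T$. By concavity, $\frac1T\sum_tR(w_t)\le R(\bar w_T)$ in each coordinate. Monotonicity, the Lipschitz bounds and (2) now give
$$\mathbb E\operatorname{err}(\bar w_T)\le C\Big(\frac1{T\eta_T}+\frac VT\Big)+\frac{\mathbb E\mathcal R}T.\tag{11}$$

**The inner players.** Put $L_t=t(\mathbf r_t,1)\in\mathbb R^3$. For $j=1,2$, inner player $j$ runs FTL on $A_{\zeta_j}$ with the loss maps $\ell_t(z)=(\mathbf s(w_t;z),1)$. Its regret after $t$ rounds is
$$\rho_{t,j}=t\,q_{t,j}-t\,\zeta_j(\mathbf r_t).$$
This is nondecreasing in $t$ by (9). Since $\|w_{t+1}-w_t\|\le C\eta_t$, Theorem 4 applies after rescaling by a constant, with $\delta_t=0$. It gives
$$\mathbb E\rho_{T,j}=\widetilde O\big(\sqrt T+V^{1/3}T^{2/3}\big).\tag{12}$$

**The merged player.** Let $A\subset\mathbb R^5$ consist of the vectors
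$$\big(\gamma_1a+\gamma_2b-\Psi^*(\gamma)(0,0,1),\ \gamma\big),\qquad a\in A_{\zeta_1},\quad b\in A_{\zeta_2},\quad(\gamma,-\Psi^*(\gamma))\in A_\Psi,$$
where $\gamma_1,\gamma_2\ge0$ are the coordinates of $\gamma$. The inner product of such a vector with $(L_t,\rho_t)$ is
$$\gamma_1\big(\langle a,L_t\rangle+\rho_{t,1}\big)+\gamma_2\big(\langle b,L_t\rangle+\rho_{t,2}\big)-t\Psi^*(\gamma)\ \ge\ t\big(\gamma^\top\mathbf q_t-\Psi^*(\gamma)\big)\ \ge\ t\Psi(\mathbf q_t).$$
Both inequalities are equalities for the dual variables of round $t+1$. So the three dual players together run FTL on $A$, with cumulative loss $(L_t,\rho_t)$.

Their loss in round $t$ is $h_t(w_t)+\gamma_t^\top(\rho_t-\rho_{t-1})$, which is at least $h_t(w_t)$. If $\widetilde\rho$ denotes their total regret, then
$$\mathcal R\le\widetilde\rho+T\Psi(\mathbf q_T)-T\Psi\big(\zeta_1(\mathbf r_T),\zeta_2(\mathbf r_T)\big)\le\widetilde\rho+\|\rho_T\|.$$

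Apply Theorem 4 in $\mathbb R^5$, again after rescaling, with loss maps $(\ell_t,0)$ and perturbations $\delta_t=(0,\rho_t-\rho_{t-1})$. Monotonicity of the inner regrets gives $\sum_t\|\delta_t\|\le\rho_{T,1}+\rho_{T,2}$. With (12), this yields
$$\mathbb E\mathcal R=\widetilde O\big(\sqrt T+V^{1/3}T^{2/3}\big).$$

**Finite smoothness.** When $\kappa<\infty$,
$$\rho_{t,1}-\rho_{t-1,1}=t\big[\zeta_1(\mathbf r_{t-1})+\alpha_t^\top(\mathbf r_t-\mathbf r_{t-1})-\zeta_1(\mathbf r_t)\big]\le\frac{\kappa t}2\|\mathbf r_t-\mathbf r_{t-1}\|^2\le\frac{C\kappa}t.$$
The same computation applies to $\rho_{t,2}$ and to $\sum_{i\le t}h_i(w_i)-t\Psi(\mathbf q_t)$. Hence $\mathcal R\le C\kappa\log T$. Substituting the two bounds on $\mathbb E\mathcal R$ into (11) proves the theorem. ∎

## E Proof of Corollary 6

The upper bounds follow from Theorem 5, from (2), and from the fact that the error is always bounded by a constant.

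For the lower bound we first use two elementary instances. Both have $\mathcal W=[-2,2]$, the hinge reward, $p=1/2$, $|x|\le1/2$ and the linear measure $(P+N)/2$. Thus $h_t(w)=y_tx_tw$.

- Let $yx$ be constantly equal to $a=\min\{1/2,1/V\}$. Then every $w_t\le1$, while the optimum is $2$. Hence $\mathcal E\ge a$.
- Let $yx=1/2$ with probability $3/4$, and $yx=-1/2$ otherwise. Then $\operatorname{err}(w)=(2-w)/4$. With probability at least $1/4$ we have $w_{t+1}\le2-\eta_t/2$. Hence $\mathcal E\ge V/(64T)$.

If $T\eta_T\le1$, the first instance and (2) give $\mathcal E=\widetilde\Omega(1)$, as required. Otherwise the two instances give
$$\frac1{\sqrt T}\le\frac1{T\eta_T}+\frac VT=\widetilde O(\mathcal E).$$
It remains to show that $\min\{\kappa/T,\eta_T^{1/3}\}=\widetilde O(\mathcal E)$. For $\kappa\le\sqrt T$, this minimum is at most $T^{-1/2}$. For $\kappa>\sqrt T$, every subtracted term in Theorem 2 is $\widetilde O(\mathcal E)$, while the positive term is at least $c\min\{\kappa/T,\eta_T^{1/3}\}$. This proves the first statement.

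For the second statement, note that $\min\{\kappa/t,\eta_t^{1/3}\}\ge\eta_0^{1/3}\kappa/t$ whenever $t\ge\kappa^{6/5}$. Since $\kappa^{6/5}\le T^{1-6\epsilon/5}$, the positive term in Theorem 2 is $\Omega(\kappa\log T/T)$. The subtracted terms are $O(T^{-1/2})$, which is of lower order because $\kappa\ge\sqrt T$. ∎
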